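\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\tos}{\rightrightarrows}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ind}{ind}

\title{\bf An exact inverse Nash theorem for concave games\\ and some consequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which sets are exactly the equilibrium sets of concave games with prescribed finite-dimensional strategy sets. We prove that a non-empty compact separately convex set $S$ is such a set if, and only if, it is the fixed point set of a continuous map that moves no player away from $S$. This holds whenever no player faces exactly two rival variables, and it fails in all other dimensions. It also holds for generalized Nash games in which each player faces at least three rival variables. In these cases we obtain all equilibrium sets of strictly concave games. For semi-algebraic sets the criterion amounts to the vanishing of finitely many degrees, and so the inverse Nash problem is decidable for strictly concave classical games. For concave games we prove that it is undecidable, already with two players.
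\end{abstract}

\noindent\textbf{Keywords:} Inverse Nash problem; Inverse maximum theorem; Generalized Nash game; Fixed point index; Undecidability.

\noindent\textbf{MSC (2020):} 91A10; 91A44; 55M20; 03D35

\section{Introduction}

Berge's maximum theorem leads from an objective function to its correspondence of maximizers. In 1997, Komiya \cite{Ko} went in the opposite direction. He showed that, in finite dimensions, every upper semicontinuous correspondence with non-empty compact convex values is the argmax correspondence of a continuous function that is quasi-concave in the decision variable. In 2008, Yamauchi \cite{Ya} gave a version for locally convex spaces. In 2022, Cotrina and Fierro \cite{CF} posed the corresponding problem for games: given the constraints and a set $S$, find payoffs whose set of equilibria is $S$. For a closed $G_\delta$ set, they construct continuous payoffs that attain their maximum exactly on $S$. Every point of $S$ is then an equilibrium. However, that construction does not exclude other equilibria, and the payoffs need not be quasi-concave, as they are in Komiya's theorem and in the classical existence theorems. Here we study the problem with both requirements.

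For maps and for markets, the analogous problem has no obstruction. In 1967, Robbins \cite{Ro} observed that every non-empty closed subset of a ball is a fixed point set, and in 1977 Mas-Colell \cite{MC} proved a similar statement for equilibrium prices. Games are harder, because a player's best reply cannot depend on that player's own strategy. The realization theorems for finite games by Datta \cite{Da}, Vigeral and Viossat \cite{VV}, and Govindan, Laraki and Pahl \cite{GLP} allow additional players or strategies. The last of these papers isolates this very difficulty and overcomes it by enlarging the strategy sets. For fixed strategy sets, the closest result we know is due to Zhou \cite{Zh}. In 2005, he characterized the \emph{finite} equilibrium sets of quasi-concave games with \emph{two} players who choose from $[0,1]$, by means of a no-improper-crossing condition.

Our main result, Theorem \ref{main}, applies to any number of players and to arbitrary compact separately convex sets, a class that contains all equilibrium sets of strictly concave games. It says that, for classical games, one may let each reply depend on the player's own strategy without changing the class of sets obtained, unless some player faces exactly two rival variables. In particular, it covers Zhou's square and all games with four or more players. It also shows that counting indices gives the only obstruction. The proof adapts Whitney's cancellation of intersection points \cite{Wh} to graphs of best replies, and controls infinitely many cancellations as they accumulate at $S$. As a consequence, one can decide whether a semi-algebraic set is the equilibrium set of a strictly concave game. Both hypotheses are needed. The theorem fails whenever a player faces two rival variables (Theorem \ref{two}). Without separate convexity the problem becomes undecidable (Theorem \ref{undec}), which we deduce from a theorem by \v{C}adek \emph{et al.} \cite{CKMVW}.

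Section \ref{Prelim} fixes the notation and gives the inverse maximum theorem that we need. Section \ref{Results} contains the characterization and its proof, and Section \ref{Appl} applies it to classical Nash games. Section \ref{Limits} contains the two negative results, and Section \ref{Concl} concludes.

\section{Preliminaries}\label{Prelim}

There are $p\geq2$ players. Player $i$ has a compact convex strategy set $C_i\subseteq\rr^{n_i}$ with non-empty interior, where $n_i\geq1$. We put
\[
C=\prod_{i=1}^p C_i,\qquad N=\sum_{i=1}^p n_i,\qquad N_i=N-n_i,
\]
so that $N_i$ is the number of \emph{rival variables} of player $i$. We write $x=(x_i,x_{-i})$ and $\pi_i(x)=x_{-i}$. The graph of a map or correspondence from $\rr^{N_i}$ to $\rr^{n_i}$ is regarded as a subset of $\rr^N$. Smooth means $C^\infty$.

The constraints $K_i:C_{-i}\tos C_i$ are continuous correspondences whose values are compact, convex and have non-empty interior. The game is \emph{classical} if $K_i\equiv C_i$ for all $i$. We extend $K_i$ to $\rr^{N_i}$ by composing it with the projection onto $C_{-i}$. The \emph{feasible set} $X=\bigcap_i\gra(K_i)\subseteq C$ is compact, and the sets $G_i=\{x\in\rr^N: x_i\in\inte K_i(x_{-i})\}$ are open.

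A game is \emph{quasi-concave} if each payoff $\theta_i:C\to\rr$ is continuous, and quasi-concave in $x_i$. Concave, strictly concave and strictly quasi-concave games are defined in the same way. In a quasi-concave game, by Berge's theorem, the correspondences
\[
M_i(x_{-i})=\operatorname{argmax}\{\theta_i(y,x_{-i}):y\in K_i(x_{-i})\}
\]
have closed graphs and non-empty convex values. The \emph{equilibrium set} is $\bigcap_i\gra(M_i)$.

The \emph{$i$-sections} of $S\subseteq\rr^N$ are the sets $S_i(z)=\{y\in\rr^{n_i}:(y,z)\in S\}$, for $z\in\rr^{N_i}$. The set $S$ is \emph{separately convex} if all of them, for all $i$, are convex or empty. Two points form a \emph{unilateral pair} if they differ in the strategy of exactly one player. A set without unilateral pairs is separately convex, and the equilibrium set of a strictly quasi-concave game has no unilateral pairs.

We use elementary degree theory and general position, see \cite{Hi,Mi}, together with the following standard facts.
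\begin{itemize}
\item[(F1)] Let $\Lambda$ be a correspondence from a metric space to $\rr^n$ with non-empty convex values, such that each set $\{x:y\in\Lambda(x)\}$ is open. Then a partition of unity gives a continuous selection of $\Lambda$.
\item[(F2)] Let $\Phi(x,c)\in\rr^l$ be smooth, where $x$ ranges over a manifold and $c$ over an open subset of a Euclidean space. If $D_c\Phi$ is onto at each zero of $\Phi$, then $0$ is a regular value of $\Phi(\cdot,c)$ for almost every $c$. If the manifold has dimension less than $l$, this means that $\Phi(\cdot,c)$ has no zeros.
\end{itemize}

The next lemma is a smooth and concave form of Komiya's theorem \cite{Ko}. It allows us to construct best replies instead of payoffs.

\begin{lemma}\label{inverse}
Let $M:\rr^{N_i}\tos C_i$ have a closed graph and non-empty convex values. Then there is a smooth function $\theta:\rr^N\to(-\infty,0]$, concave in $x_i$, whose zero set is $\gra(M)$. If $M$ is single-valued, $\theta$ can be taken strictly concave in $x_i$.
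\end{lemma}
\begin{proof}
Fix a smooth convex function $\kappa:\rr\to\rr$ with $\kappa=0$ on $(-\infty,0]$ and $\kappa'>0$ on $(0,\infty)$. Let $(y_0,z_0)\notin\gra(M)$. Some open ball, with center $c$ and radius $r$, contains $M(z_0)$ and satisfies $|y_0-c|>r$. This ball contains $M(z)$ for all $z$ in a neighborhood of $z_0$. Take a smooth $\chi\geq0$ supported in that neighborhood, with $\chi(z_0)>0$. The function
\[
\psi(y,z)=\chi(z)\,\kappa(|y-c|^2-r^2)
\]
is convex in $y$, vanishes on $\gra(M)$ and is positive at $(y_0,z_0)$. Choose countably many such functions $\psi_m$ so that the sets $\{\psi_m>0\}$ cover the complement of $\gra(M)$. Put $\theta=-\sum_m\varepsilon_m\psi_m$, with $\varepsilon_m>0$ so small that the series and all its derivatives converge locally uniformly. The Hessian of $\theta$ in $y$ is negative definite off $\gra(M)$, which gives the last assertion.
\end{proof}

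\begin{lemma}\label{approx}
Let $M:C_{-i}\tos C_i$ have a closed graph and non-empty convex values, and let $\sigma$ be a continuous selection of $M$ on a closed subset of $C_{-i}$. Then every neighborhood of $\gra(M)$ contains the graph of a continuous extension $g:C_{-i}\to C_i$ of $\sigma$.
\end{lemma}
\begin{proof}
Extend $M$ to $\rr^{N_i}$ by projection, take $\theta$ from Lemma \ref{inverse}, and extend $\sigma$ to a continuous map $\hat\sigma:C_{-i}\to C_i$. Let $g(z)$ be the maximizer of $\theta(y,z)-\varepsilon|y-\hat\sigma(z)|^2$ over $y\in C_i$. Then $g$ is continuous, extends $\sigma$, and satisfies $\theta(g(z),z)\geq-\varepsilon(\operatorname{diam}C_i)^2$. By compactness, it suffices to take $\varepsilon>0$ small.
\end{proof}

\section{Main results}\label{Results}

Throughout this section, $S\subseteq X$ is non-empty, compact and separately convex. We put
\[
B_i=\pi_i(S),\qquad \Omega_i=\rr^{N_i}\setminus B_i,\qquad D=\bigcap_{i=1}^p\big(G_i\cap\pi_i^{-1}(\Omega_i)\big).
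\]
The set $S$ reveals best replies of player $i$ on $B_i$, and none on $\Omega_i$. The set $D$ is open and is contained in $X\setminus S$.

A \emph{profile} is a family $f$ of continuous maps $f_i:\Omega_i\to\rr^{n_i}$ such that $\gra(f_i)\subseteq G_i$ and $\Gamma_i(f)=\gra(f_i)\cup S$ is closed. Thus $\Gamma_i(f)$ is the graph of a correspondence with non-empty convex values contained in those of $K_i$. We define
\[
v:D\to\rr^N,\quad v_i(x)=x_i-f_i(x_{-i}),\qquad\mbox{and}\qquad Z(f)=v^{-1}(0)=\bigcap_i\gra(f_i).
\]
By Lemma \ref{inverse}, the compact set $S\cup Z(f)=\bigcap_i\Gamma_i(f)$ is the equilibrium set of a smooth concave game. Our task is to remove the unwanted equilibria $Z(f)$.

A profile is \emph{regular} if it is smooth and $\det Dv\neq0$ on $Z(f)$. The sign of this determinant is the \emph{index} of a point of $Z(f)$. For a regular profile, each neighborhood of $S$ contains all but finitely many points of $Z(f)$.

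\begin{lemma}\label{exist}
Regular profiles exist.
\end{lemma}
\begin{proof}
For $z\in\Omega_i$, let $d(z)=\dist(z,B_i)$ and let $g_i(z)$ be the unique minimizer of
\[
y\longmapsto\max_{s\in S}\Big(|y-s_i|^2-\frac{|z-s_{-i}|^2}{d(z)}\Big).
\]
By the optimality condition, $g_i(z)$ is a convex combination of points $s_i$ for which $s$ attains the maximum. Hence $g_i(z)\in C_i$, the map $g_i$ is continuous, and those points $s$ satisfy $|z-s_{-i}|^2\leq d(z)\big((\operatorname{diam}C_i)^2+d(z)\big)$. Since $S_i(b)$ is convex, $\dist(g_i(z),S_i(b))\to0$ as $z\to b\in B_i$. Let $\hat g_i(z)$ be the projection of $g_i(z)$ onto $K_i(z)$, and let $c_i$ be a continuous selection of $\inte K_i$. As $K_i$ is continuous and $S_i(b)\subseteq K_i(b)$, the maps
\begin{equation}\label{explicit}
f_i=(\hat g_i+d\,c_i)/(1+d)
\end{equation}
form a profile. They still do so after any continuous change of $f_i(z)$ by less than $\min\{d(z),\dist(f_i(z),\partial K_i(z))\}$. So we may make them smooth and then add terms $\chi_i(z)a_i$, with $\chi_i>0$ smooth and small and $|a_i|<1$. By (F2), almost every choice of the vectors $a_i$ gives a regular profile.
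\end{proof}

A \emph{matching} for a regular profile $f$ is a family of continuous paths in $D$ with the following three properties:
\begin{itemize}
\item each path either joins two points of $Z(f)$ with opposite indices, or is a \emph{ray} $\alpha:[0,\infty)\to D$ with $\alpha(0)\in Z(f)$ and $\dist(\alpha(t),S)\to0$ as $t\to\infty$;
\item each point of $Z(f)$ is an endpoint of exactly one path; and
\item each neighborhood of $S$ contains all but finitely many of the paths.
\end{itemize}

We can now state the inverse Nash theorem.

\begin{theorem}\label{main}
Let $S\subseteq X$ be non-empty, compact and separately convex. Suppose that $N_i\geq3$ for all $i$, or that the game is classical and $N_i\neq2$ for all $i$. Then the following conditions are equivalent:
\begin{itemize}
\item[(a)] $S$ is the equilibrium set of a quasi-concave game with constraints $K_i$;
\item[(b)] $S$ is the equilibrium set of a concave game with constraints $K_i$ and smooth payoffs;
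\item[(c)] $S$ is the fixed point set of a continuous map $F:X\to C$ such that, for all $i$ and $x\in X$, we have $F_i(x)\in K_i(x_{-i})$ and
\[
\langle F_i(x)-x_i,\;y-x_i\rangle\geq0\quad\mbox{for all }y\in S_i(x_{-i});
\]
\item[(d)] some regular profile, or equivalently every regular profile, has a matching.
\end{itemize}
If $S$ has no unilateral pairs, the game in (b) can be taken strictly concave.
\end{theorem}

For strictly quasi-concave games, this describes all equilibrium sets.

\begin{corollary}\label{strict}
Assume the dimension hypothesis of Theorem \ref{main}. A non-empty set $S\subseteq X$ is the equilibrium set of a strictly quasi-concave game if, and only if, it is the fixed point set of a continuous map $F:X\to C$ such that $F_i(x)\in K_i(x_{-i})$ and
\[
F_i(x)=s_i\quad\mbox{whenever }s\in S\mbox{ and }s_{-i}=x_{-i}.
\]
In that case the payoffs can be taken smooth and strictly concave.
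\end{corollary}
\begin{proof}
Given the game, take its best reply map as $F$. Conversely, if $F$ exists, then $S$ is compact, has no unilateral pairs and satisfies (c).
\end{proof}

The rest of this section proves Theorem \ref{main}. Clearly (b) implies (a).

\subsection{The necessary conditions}\label{necessary}

The two implications in this subsection hold in all dimensions.

\begin{proof}[Proof that (a) implies (c)]
For $x\in X\setminus\gra(M_i)$, let
\[
\Lambda_i(x)=\{q\in\inte K_i(x_{-i}):\ \langle q-x_i,y-x_i\rangle>0\mbox{ for all }y\in M_i(x_{-i})\}.
\]
This convex set contains all points of $\inte K_i(x_{-i})$ close to the projection of $x_i$ onto $M_i(x_{-i})$. Since $G_i$ is open and $M_i$ is upper semicontinuous, (F1) gives a continuous selection $q_i$. Put
\[
F_i(x)=x_i+\min\{1,\dist(x,\gra(M_i))\}\,(q_i(x)-x_i)
\]
off $\gra(M_i)$, and $F_i(x)=x_i$ on $\gra(M_i)$. Then $F_i$ is continuous, and $F_i(x)=x_i$ exactly on $\gra(M_i)$. As $S_i(z)\subseteq M_i(z)$, condition (c) follows.
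\end{proof}

\begin{proof}[Proof that (c) gives a matching for every regular profile $f$]
Define $H:D\times[0,1]\to\rr^N$ by
\[
H(x,t)=(1-t)v(x)+t(x-F(x)).
\]
It has no zeros with $t=1$. We claim that $H^{-1}(0)$ is closed in $\Xi=(\rr^N\setminus S)\times[0,1]$. Let zeros $(x^m,t^m)$ converge to $(x,t)\in\Xi$. We may assume that $f_i(x^m_{-i})\to y_i$ for each $i$. Then $x\in X$ and $x=(1-t)y+tF(x)$, so $t<1$. If $x_{-i}\in B_i$, then $y_i\in S_i(x_{-i})$ and $y_i\neq x_i$, which gives the contradiction
\[
0=(1-t)|y_i-x_i|^2+t\langle F_i(x)-x_i,y_i-x_i\rangle>0.
\]
Hence $x_{-i}\in\Omega_i$ and $y_i=f_i(x_{-i})\in\inte K_i(x_{-i})$. By convexity $x\in G_i$ for all $i$. Thus $x\in D$, which proves the claim.

Choose an open neighborhood $\mathcal U$ of $H^{-1}(0)$ in $\Xi$ whose closure in $\Xi$ lies in $D\times[0,1)$. Replace $F$ on $D$ by a smooth map, with an error depending on $x$ and so small that all zeros of $H$ remain in $\mathcal U$. By (F2) for $t>0$, and by the regularity of $f$ for $t=0$, we can also make $0$ a regular value of $H$. Now $H^{-1}(0)$ is a bounded one-dimensional submanifold, closed in $\Xi$, with boundary $Z(f)\times\{0\}$.

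Each component with boundary is a compact arc or a half-line. The ends of a compact arc have opposite indices \cite[\S5]{Mi}. A half-line eventually leaves each compact subset of $\Xi$, so it approaches $S$. Finally, a compact subset of $\Xi$ meets only finitely many components. The projections to $D$ of the components with boundary therefore form a matching.
\end{proof}

\subsection{Cancelling equilibria}

In this subsection $N_i\geq3$ for all $i$. We shall change a profile infinitely many times, and the following notion ensures that the limit is a profile. Open sets $R_1,\dots,R_p\subseteq\rr^N$ are \emph{corridors} if, for each $i$, the $i$-sections of $R_i$ are convex,
\[
R_i\subseteq G_i\cap\pi_i^{-1}(\Omega_i),\qquad\mbox{and}\qquad \overline{R_i}\cap\pi_i^{-1}(B_i)\subseteq S.
\]
Any continuous maps $f_i$ on $\Omega_i$ with $\gra(f_i)\subseteq R_i$ form a profile, which we call \emph{subordinate}. For an open set $O\subseteq\bigcap_iR_i$, we define the larger open set
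\[
O^*=\bigcup_j\{x\in R_j: x_{-j}\in\pi_j(O)\}.
\]

\begin{proposition}\label{cancel}
Let $f$ be a regular subordinate profile, let $O\subseteq\bigcap_iR_i$ be open and connected, and let $a\in Z(f)\cap O$.
\begin{itemize}
\item[(i)] If $b\in Z(f)\cap O$ and $a$ have opposite indices, there is a regular subordinate profile $f'$ with $Z(f')=Z(f)\setminus\{a,b\}$.
\item[(ii)] If $O'\subseteq O$ is open and non-empty, there are $b\in O'\setminus Z(f)$ and a regular subordinate profile $f'$ with $Z(f')=(Z(f)\setminus\{a\})\cup\{b\}$.
\end{itemize}
In both cases $f_k'-f_k$ has compact support in $\Omega_k\cap\pi_k(O^*)$ for all $k$, and the remaining points of $Z(f)$ keep their indices.
\end{proposition}

We first describe three ways of changing a smooth subordinate profile. We write $Z$ and $\Gamma_k$ for the sets of the current profile, and $T_j=\bigcap_{k\neq j}\Gamma_k$. Notice that $\pi_k$ is injective on $\gra(f_k)$.

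\emph{Small changes.} Suppose each $f_k$ is changed on a fixed compact subset of $\Omega_k\setminus\pi_k(Z)$. If the change is uniformly small enough, the profile stays subordinate and $Z$ stays the same. Indeed, by compactness, any point of the new set $Z$ is close to the old set $S\cup Z$, where nothing has changed.

\emph{Sliding.} A \emph{sheet} for player $j$ is a set
\[
\Sigma=\{(f_j(z)+\lambda u(z),z):z\in P,\ 0\leq\lambda\leq1\}\subseteq R_j,
\]
where $P\subseteq\Omega_j$ is a smooth compact arc and $u$ is smooth near $P$. To \emph{slide} along $\Sigma$ is to replace $f_j$ by $f_j+\chi u$, where $\chi$ is a smooth function with values in $[0,1]$, equal to $1$ on $P$ and supported close to $P$. If the support is close enough to $P$, then by compactness the new profile is subordinate, and every point of the old or new $Z$ lying over the support belongs to a prescribed neighborhood of $\Sigma\cap T_j$. In particular, $Z$ stays the same if $\Sigma\cap T_j=\emptyset$.

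The third change puts a sheet in general position.

\begin{lemma}\label{position}
Let $\Sigma$ be a sheet for player $j$ and $E\subseteq\rr^N$ a compact set. Suppose that $Q=(\Sigma\cap T_j)\setminus E$ is compact and disjoint from $Z$. Then an arbitrarily small smooth change of the maps $f_k$, $k\neq j$, supported close to $\pi_k(Q)$ and away from $\pi_k(Z\cup(E\cap\Gamma_k))$, achieves $\Sigma\cap T_j\subseteq E$.
\end{lemma}
\begin{proof}
Since $\Sigma\cap S=\emptyset$, we have $Q\subseteq\gra(f_k)$ for $k\neq j$. So $\pi_k(Q)$ misses the compact set $\pi_k(S\cup Z\cup(E\cap\Gamma_k))$. Take a cut-off function $\chi_k$, equal to $1$ near the former set and supported away from the latter. Replace $f_k$ by $f_k+\chi_kc_k$, where $c=(c_k)_{k\neq j}\in\rr^{N_j}$ is small.

Any point $x$ of the new set $\Sigma\cap T_j$ is close to the old one. If $x$ is close to $Q$, it satisfies $(x_k-f_k(x_{-k}))_{k\neq j}=c$. For almost every $c$ this equation has no solution in $\Sigma$, because $\Sigma$ is a smooth image of a square and $N_j\geq3$. Otherwise $x$ is close to the old set $\Sigma\cap T_j\cap E$, where nothing has changed, and so $x\in E$.
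\end{proof}

\begin{proof}[Proof of Proposition \ref{cancel}]
Number the players so that $n_1$ is the largest dimension. Let $e_0$ be the first coordinate vector of $\rr^{n_1}\subseteq\rr^N$. We call $t=0$ and $t=1$ \emph{marked} in case (i), and only $t=0$ in case (ii). For small $\eta>0$, let $J=[-\eta,1+\eta]$, let $J_0$ be the set of $t$ within distance $\eta$ of a marked point, and let $I=\overline{J\setminus J_0}$.

\medskip\noindent\emph{Step 1: choosing an arc.}
The vector $\tau=Dv(a)^{-1}e_0$ satisfies $\tau_k=Df_k\,\tau_{-k}$ for $k\neq1$. Hence $\tau_{-k}\neq0$ for these $k$. If $\tau_{-1}=0$, then $\tau=e_0$ and $Df_2\,\pi_2(e_0)=0$. We exclude this by a $C^1$-small change of $f_2$ near $a_{-2}$ that keeps the value $f_2(a_{-2})$. As $a$ is non-degenerate, this affects neither $Z$ nor the indices. In case (i) we do the same at $b$.

Put $\varphi_0(t)=t$ near $0$ and, in case (i), $\varphi_0(t)=1-t$ near $1$. The local inverses of $v$ at $a$ and $b$ define $\gamma$ on $J_0$ by
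\[
v(\gamma(t))=\varphi_0(t)e_0.
\]
For small $\eta$, all the projections $\gamma_{-k}=\pi_k\circ\gamma$ embed $J_0$. The sets $\pi_k(Z)$ are closed and discrete in $\Omega_k$, and $N_k\geq3$. By general position, $\gamma$ therefore extends to a smooth arc $\gamma:J\to O$ such that each $\gamma_{-k}$ is an embedding and meets $\pi_k(Z)$ only at the marked points. In case (ii) we take $b=\gamma(1)\in O'$.

\medskip\noindent\emph{Step 2: placing the arc in $T_1$.}
Extend $\varphi_0$ smoothly to $J$, positive on $I$ and such that $\gamma(t)-\varphi_0(t)e_0\in R_1$. This is possible because $R_1$ is open, has convex $1$-sections and contains $\gamma(J)$. Consider the sheet over $\gamma_{-1}(I)$ leading from $f_1$ to $\gamma_1-\varphi_0e_0$. It misses $Z$. It also misses $\gamma(J_0)$, since over $t\in I\cap J_0$ it reduces to the point $\gamma(t)-\varphi_0(t)e_0$. By Lemma \ref{position} with $E=\gamma(J_0)$, we can make it disjoint from $T_1$. We then slide along it. The set $Z$ is unchanged, we still have $\gamma(J_0)\subseteq T_1$, and
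\begin{equation}\label{nonzero}
v_1(\gamma(t))\neq0\quad\mbox{for every unmarked }t\in J.
\end{equation}

Next, for $j=2,\dots,p$ in turn, consider the sheet over $\gamma_{-j}(I)$ leading from $f_j$ to $\gamma_j$. Its intersection with $T_j$ misses $Z$, and by \eqref{nonzero} it misses $\gamma(J)$. Lemma \ref{position} with $E=\gamma(J)$ makes this intersection empty and removes no point of $\gamma(J)$ from any graph. It also preserves \eqref{nonzero}, since the change of $f_1$ is small and is supported away from $\pi_1(Z)$. We slide along the sheet and obtain $\gamma(J)\subseteq\Gamma_j$.

We now have $v_{-1}\circ\gamma=0$ and $v_1\circ\gamma=\varphi e$, where $e(t)$ is a smooth unit vector and $\varphi$ is a smooth function with the sign of $\varphi_0$. Near the marked points, $e=e_0$ and $\varphi=\varphi_0$. Since $J$ is an interval, there is a smooth map $A$, from a neighborhood of $\gamma_{-1}(J)$ to $SO(n_1)$, with $A(\gamma_{-1}(t))e(t)=e_0$. (If $n_1=1$, then $e\equiv e_0$.) Near the arc, define $g(x)\in\rr$ and $h(x)\in\rr^{N-1}$ by
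\[
(g(x),h(x))=\big(A(x_{-1})v_1(x),\,v_{-1}(x)\big).
\]
Then $g\circ\gamma=\varphi$ and $h\circ\gamma=0$. Let $\Delta(t)$ be the determinant whose rows are $\gamma'(t)$ and the rows of $Dh(\gamma(t))$. Since $Dg\,\gamma'=\varphi'$ and $Dh\,\gamma'=0$, at a marked point we have
\begin{equation}\label{det}
\det Dv(\gamma(t))=\varphi'(t)\Delta(t)/|\gamma'(t)|^2.
\end{equation}
In case (i), $\varphi'(0)=1$, $\varphi'(1)=-1$ and the indices are opposite, so $\Delta(0)\Delta(1)>0$. In both cases, after decreasing $\eta$, the function $\Delta$ has a constant non-zero sign on $J_0$.

\medskip\noindent\emph{Step 3: making $\Delta$ non-zero on $J$.}
Each row of $Dh(\gamma(t))$ belongs to a player $k$. To this row we may add $\xi\mapsto\langle r(t),\xi_{-k}\rangle$, where $r(t)\perp\gamma'_{-k}(t)$ is smooth and vanishes near the marked points. Indeed, in a tubular neighborhood of $\gamma_{-k}(J)$ we can add to $f_k$ a map that vanishes on this arc and has any prescribed normal derivative there. When cut off close enough to the arc, this is a small change. It leaves $Z$, $\varphi$ and $e$ as they are.

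Set aside one row $\rho$, belonging to player $m$, as follows. If $n_1\geq2$, take a row of player $m=1$, and call the players $2,\dots,p$ \emph{full}. Otherwise all $n_i=1$ and $p\geq4$; take the row of player $m=2$, and call the players $3,\dots,p$ full. If $l$ is full, then $\pi_l$ is injective on the common kernel of the rows of $l$.

Let $L(t)\ni\gamma'(t)$ be the common kernel of the $N-2$ rows other than $\rho$. Let $\Pi_k(t)$ be the orthogonal projection of $\rr^{N_k}$ onto $\gamma'_{-k}(t)^\perp$. We change each of these rows by $r(t)=\zeta(t)\Pi_k(t)c$, with a separate small vector $c$ for each row. Here $\zeta$ is a fixed cut-off function, equal to $1$ on $I$ and to $0$ near the marked points. The sign of $\Delta$ on $J_0$ is preserved. We claim that the vectors $c$ can be chosen so that, for all $t\in I$,
\begin{equation}\label{kernel}
\mbox{every }\pi_k\mbox{ is injective on }L(t),\qquad\mbox{and}\qquad\dim L(t)=2.
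\end{equation}

The first property is automatic for full players. If $k$ is not full, consider the pairs $(t,\xi)$ in which $\xi$ is a unit vector with $\xi_{-k}=0$, annihilated by the rows of $k$ other than $\rho$. These pairs form a compact manifold that does not depend on the vectors $c$. Its dimension is $2$ if $n_1\geq2$, and $1$ otherwise. To lie in $L(t)$, the vector $\xi$ must also be annihilated by the rows of the full players. These are $N_1\geq3$ equations in the first case and $p-2\geq2$ in the second. At a solution, $\xi$ and $\gamma'$ are independent, because $\gamma'_{-k}\neq0$. So $\xi_{-l}$ and $\gamma'_{-l}$ are independent for each full $l$, that is, $\Pi_l\xi_{-l}\neq0$. Thus (F2) applies, and the first property holds for almost every choice. By compactness, it holds on an open set of choices.

Within this open set, $\dim L(t)\geq3$ means that the $N-2$ rows vanish on some plane $V\subseteq\gamma'(t)^\perp$. These are $2N-4$ equations on the manifold of pairs $(t,V)$, whose dimension is $2N-5$. At a solution, the first property shows that each $\Pi_k\pi_k$ is injective on $V$. So (F2) applies again, and \eqref{kernel} follows.

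For $t\in I$, let $\xi(t)$ span $L(t)\cap\gamma'(t)^\perp$. Then $\Delta(t)$ equals $\rho(t)\xi(t)$ times a non-zero factor that does not depend on $\rho$. By \eqref{kernel}, $\Pi_m\xi_{-m}\neq0$. Hence the vectors $r\perp\gamma'_{-m}(t)$ whose addition to $\rho(t)$ gives $\Delta(t)$ the sign of $\Delta(0)$ form a non-empty open convex set. For $t\in J_0$, the corresponding convex set contains $0$. A partition of unity now gives a smooth $r(t)$, vanishing near the marked points, after whose addition $\Delta\neq0$ on $J$.

Consequently $h$ is a submersion along $\gamma$. For every compact $J'\subseteq\inte J$,
\begin{equation}\label{curve}
\mbox{all zeros of }h\mbox{ close enough to }\gamma(J')\mbox{ lie on }\gamma(J).
\end{equation}

\medskip\noindent\emph{Step 4: the last slide.}
Choose a smooth function $\psi$, supported in a compact interval $J'\subseteq\inte J$, with $0\leq\psi\leq\max\{\varphi,0\}+\varepsilon$ and the following property. In case (i), $\varphi-\psi<0$ on $J$. In case (ii), the only zero of $\varphi-\psi$ is $t=1$, and it is simple. Extend $\psi$ smoothly from $\gamma_{-1}(J)$ to a neighborhood, and put $u(z)=\psi(z)A(z)^{-1}e_0$. The corresponding sheet is
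\[
\Sigma=\{\gamma(t)+(\lambda\psi(t)-\varphi(t))e(t):t\in J',\ 0\leq\lambda\leq1\}.
\]
Its points are within $\varepsilon$ of the segments joining $\gamma(t)$ to $\gamma(t)-\varphi(t)e(t)\in\gra(f_1)$. Hence $\Sigma\subseteq R_1$ for small $\varepsilon$.

The points of $\Sigma\cap T_1$ near the arc are zeros of $h$. So, by \eqref{curve}, the set $(\Sigma\cap T_1)\setminus\gamma(J)$ is compact, and by Step 1 it misses $Z$. Lemma \ref{position} with $E=\gamma(J)$ gives $\Sigma\cap T_1\subseteq\gamma(J')$ without changing $h$ near the arc.

Now slide along $\Sigma$. This does not change $h$ either. Any point of the old or new $Z$ over the support of the slide is a zero of $h$ close to $\gamma(J')$, so it lies on $\gamma(J)$. There the new map $v_1$ equals $(\varphi-\psi)e$. Thus the new set $Z$ is the required one. In case (ii), formula \eqref{det} at $t=1$, with $\varphi-\psi$ in place of $\varphi$, shows that $b$ is non-degenerate.

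All changes were made close to the projections of $\gamma(J)$ or of subsets of the sheets, which lie in $O^*$, and away from the projections of the other points of $Z$. This completes the proof.
\end{proof}

\begin{proof}[Proof that (d) implies (b) when all $N_i\geq3$]
Let $f$ be a regular profile with a matching, and let $Y\subseteq D$ be the union of its paths. Then $Y\cup S$ is compact. The open set
\[
\{x\in G_i:\ \dist(x,\Gamma_i(f)\cup Y)<\dist(x_{-i},B_i)\}
\]
contains $\gra(f_i)$ and $Y$. The closed set $\Gamma_i(f)\cup Y$ meets $\pi_i^{-1}(B_i)$ only in $S$. So, as $z\to b\in B_i$, the $i$-section of the open set at $z$ is eventually contained in any given neighborhood of the convex set $S_i(b)$. Replacing each $i$-section by its convex hull, we obtain corridors $R_i\supseteq\gra(f_i)\cup Y$.

Cut each ray $\alpha$ into the pieces $\alpha([k,k+1])$, and regard each of the other paths as a single piece. List all pieces in one sequence, in which the pieces of each ray keep their order. Let $O_m\subseteq\bigcap_iR_i$ be a connected open neighborhood of the $m$-th piece, within distance $1/m$ of it. Every neighborhood of $S$ contains all but finitely many $O_m$. The same holds for the sets $O_m^*$, because $\overline{R_j}\cap\pi_j^{-1}(B_j)\subseteq S$.

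Apply Proposition \ref{cancel} in $O_1,O_2,\dots$ successively. For a path joining two points, use (i) to remove them. For a piece of a ray, use (ii) to move the point of $Z$ attached to that ray into the neighborhood of its next piece. The $m$-th change of $f_k$ is supported in $\pi_k(O_m^*)$, so each compact subset of $\Omega_k$ is affected only finitely many times. The process therefore has a limit $f^\infty$, which is a subordinate profile.

A point of $Z(f^\infty)$ would belong to $Z$ at all sufficiently late stages. This is impossible, since every point of $Z$ is removed or moved at some later stage. Hence $\bigcap_i\Gamma_i(f^\infty)=S$, and Lemma \ref{inverse} gives (b). If $S$ has no unilateral pairs, each $\Gamma_i(f^\infty)$ is the graph of a single-valued map, and the payoffs are strictly concave.
\end{proof}

\subsection{A player with a single rival variable}

It remains to treat classical games with $p=2$, $n_1=1$ and $n=n_2\neq2$. We take $C_1=[0,1]$ and write $x=(t,y)$. As above, it suffices to find a profile $f'$ with $Z(f')=\emptyset$.

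\begin{proof}[Proof that (d) implies (b) in this case]
Let $f$ be a regular profile with a matching. For a component $U$ of $\Omega_2\subseteq\rr$, let $B_U^-$ and $B_U^+$ be the sets of $y\in B_1$ for which the interval $S_1(y)$ lies to the left and to the right of $U$, respectively. These compact sets partition $B_1$. A path $U\to\inte C_2$ has \emph{type $+$} if it avoids $B_U^+$, and \emph{type $-$} if it avoids $B_U^-$.

\medskip\noindent\emph{Step 1: a reply $f_2'$ with a type on each $U$.}
On the two unbounded components we keep $f_2$, with type $-$ on the left one and type $+$ on the right one. Let $U=(u_0,u_1)$ be bounded. The points of $Z(f)$ cut the graph of $f_2|_U$ into arcs. These lie alternately to the right and to the left of $\Gamma_1(f)$, because at a point of $Z(f)$ the derivative of $t-f_1(f_2(t))$ is $\det Dv\neq0$. On right arcs $y$ avoids $B_U^+$, and on left arcs it avoids $B_U^-$. On the matching paths that start at these points, $t$ stays in $U$ and $y$ avoids $B_1$.

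Each cut point is an end of one right arc, one left arc and one matching path. Gluing the right arcs to the paths thus gives an abstract one-dimensional manifold without boundary. The left arcs and the paths give a second one. Their components are circles and lines. Each end of a line approaches $S$, hence one of the sets $S\cap\{t=u_0\}$ and $S\cap\{t=u_1\}$.

Fix $u\in U$ that is not the $t$-coordinate of a cut point. Call an arc or path \emph{odd} if its two ends, finite or not, are on different sides of $\{t=u\}$. Exactly one arc and finitely many paths are odd. So one of the two manifolds has an odd number of odd pieces, and so does one of its components. That component must be a line running from $S\cap\{t=u_0\}$ to $S\cap\{t=u_1\}$. Let $f_2'|_U$ be its $y$-coordinate, reparametrized by $U$. We assign type $+$ to $U$ if the line uses right arcs, and type $-$ if it uses left arcs.

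The set $\gra(f_2')\cup S$ is closed. At the endpoints of a fixed $U$ this holds by construction. For components shrinking to a point of $B_2$, it holds because the union of $\Gamma_2(f)$ and the matching paths is closed and meets $\pi_2^{-1}(B_2)$ only in $S$.

\medskip\noindent\emph{Step 2: separating the paths.}
We arrange that
\begin{equation}\label{apart}
f_2'(U)\cap f_2'(U')=\emptyset\quad\mbox{whenever $U$ has type $+$, $U'$ has type $-$, and $U<U'$.}
\end{equation}
If $n\geq3$, approximate $f_2'$ by a locally piecewise affine map with vertices in general position. We take the error smaller than $\dist(t,B_2)$, and small enough to keep the types. Then different components have disjoint images.

If $n=1$, the image of a bounded $U$ contains the open gap $I_U$ between the intervals $S_2(u_0)$ and $S_2(u_1)$. Replace $f_2'|_U$ by the affine path that crosses this gap from $S_2(u_0)$ to $S_2(u_1)$. This keeps the type, and $\gra(f_2')\cup S$ remains closed. Let $U$ and $U'$ be as in \eqref{apart}; both are bounded. The endpoints of $I_{U'}$ lie in $B_U^+$, hence not in $I_U$. The endpoints of $I_U$ lie in $B^-_{U'}$, hence not in $I_{U'}$. Moreover $I_U\neq I_{U'}$, because one endpoint of $I_U$ lies in $B_U^-$. So the two gaps are disjoint.

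\medskip\noindent\emph{Step 3: the reply $f_1'$.}
Let $P^\pm$ be the part of $\gra(f_2')$ over the components of type $\pm$. The sets $P^\pm\cup S$ are closed. For $y\in\Omega_1$, put
\[
\ell(y)=\max\big(\{0\}\cup\{t:(t,y)\in P^-\}\big),\qquad r(y)=\min\big(\{1\}\cup\{t:(t,y)\in P^+\}\big).
\]
Then $\ell$ is upper semicontinuous, $r$ is lower semicontinuous, and $\ell<r$ by \eqref{apart}. Let $m(y)$ be the projection of $f_1(y)$ onto $[\ell(y),r(y)]$.

As $y\to b\in B_1$, every cluster point $t$ of $m(y)$ belongs to $S_1(b)$. This is clear along sequences with $m(y)=f_1(y)$. Along sequences with $m(y)=r(y)<f_1(y)$, we have $t\leq\max S_1(b)$ and $(t,b)\in P^+\cup S$. A point $(t,b)\in P^+$ would have $t>\max S_1(b)$, so $(t,b)\in S$. The remaining case is symmetric.

For each $y\in\Omega_1$, choose $t_y\in(\ell(y),r(y))$ within $\dist(y,B_1)$ of $m(y)$. The inequalities $\ell<t_y<r$ hold on a ball around $y$ of radius less than $\dist(y,B_1)/2$. Gluing the constants $t_y$ by a partition of unity gives a continuous $f_1'$ with $\ell<f_1'<r$. Since each $S_1(b)$ is convex, $\gra(f_1')\cup S$ is closed. Thus $f'$ is a profile, and $\gra(f_1')$ misses $P^+\cup P^-=\gra(f_2')$.
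\end{proof}

\section{Applications to classical Nash games}\label{Appl}

From now on all games are classical. Our first application says that sets of small topological dimension meet no obstruction.

\begin{corollary}\label{small}
Suppose that $N_i\geq3$ for all $i$. Let $S\subseteq C$ be a non-empty compact set without unilateral pairs, with $\dim S\leq\min_iN_i-2$. Then $S$ is the equilibrium set of a smooth strictly concave game.
\end{corollary}
\begin{proof}
Each $B_i$ is homeomorphic to $S$, so the closed set $\bigcup_i\pi_i^{-1}(B_i)$ has dimension at most $N-2$. It therefore has empty interior and separates no connected open subset of $\rr^N$ \cite[Chapter IV]{HW}. Let $f$ be a regular profile, let $a\in Z(f)$, and let $s\in S$ be nearest to $a$. For $m\geq0$, the intersection of $D$ with the open ball of center $s$ and radius $2^{1-m}|a-s|$ is non-empty and connected. Hence there is a ray from $a$ to $s$ inside the first of these balls. These rays form a matching, and Theorem \ref{main} applies.
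\end{proof}

Larger sets may cut the strategy space into pieces. Let $S$ be as in Section \ref{Results}. We call the components of $D$ \emph{chambers}, and we call a chamber $W$ \emph{sealed} if $\overline W\cap S=\emptyset$. In that case $Z(f)\cap W$ is compact for every profile $f$, and we define
\[
\ind(W)=\deg(v,W,0).
\]
This integer does not depend on $f$. Indeed, since $S$ is separately convex, the zeros of the linear homotopy between two profiles can accumulate on $\partial W$ only at points of $S$, and there are none.

We use the basic facts on semi-algebraic sets found in \cite{BPR}. Inputs to algorithms are given by polynomials with integer coefficients.

\begin{theorem}\label{semi}
Suppose that $N_i\neq2$ for all $i$, and that the sets $C_i$ and $S\subseteq C$ are semi-algebraic.
\begin{itemize}
\item[(i)] If $S$ is non-empty, compact and separately convex, then it is the equilibrium set of a quasi-concave game if, and only if, $\ind(W)=0$ for each of the finitely many sealed chambers $W$.
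\item[(ii)] There is an algorithm that decides whether $S$ is the equilibrium set of a strictly concave game.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Fix a regular profile $f$. A sealed chamber contains no ray. So a matching pairs the points of $Z(f)$ in it, and its index is zero.

Conversely, suppose these indices vanish. We join the finitely many points of $Z(f)$ in sealed chambers in pairs of opposite indices. By the curve selection lemma, every point of an unsealed chamber is the origin of a ray. Given $\varepsilon>0$, the set $\{x\in D:\dist(x,S)<\varepsilon\}$ has finitely many components. Hence every point of $D$ close enough to $S$ lies in a component whose closure meets $S$, and it is the origin of a ray in that component. We can thus choose rays for the remaining points of $Z(f)$ so as to obtain a matching. Now apply Theorem \ref{main}.

(ii) By quantifier elimination we test whether $S$ is non-empty, compact and free of unilateral pairs, and we compute the sealed chambers. By (i) and Theorem \ref{main}, it remains to compute their indices. With constant rational $c_i$, the profile \eqref{explicit} is semi-algebraic. For a sealed $W$, find a rational $\delta>0$ such that $Z(f)\cap W$ lies in $W_\delta=\{x\in W:\dist(x,\partial W)>\delta\}$. Then find a rational vector $q$, with $|q|<|v|$ on $\partial W_\delta$, such that $v$ is $C^1$ with invertible derivative near each point of $v^{-1}(q)\cap W_\delta$. Such $\delta$ and $q$ exist, the latter by the semi-algebraic Sard theorem. The conditions on them are first-order, so a search finds them. Finally, $\ind(W)$ is the sum of the signs of $\det Dv$ over the finite set $v^{-1}(q)\cap W_\delta$.
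\end{proof}

The following example shows that the obstruction occurs, and that the bound in Corollary \ref{small} cannot be raised.

\begin{example}
Let $C_1=C_2=[-3,3]^n$ and
\[
S=\{(x,2x):|x|=1\}\cup\{(2y,y):|y|=1\}.
\]
This set has dimension $n-1$ and no unilateral pairs. The product $W$ of the two open unit balls is a sealed chamber. On these balls we may take $f_1(y)=2y$ and $f_2(x)=2x$. Then $v(x,y)=(x-2y,y-2x)$ and $\ind(W)=(-1)^n$. By Subsection \ref{necessary}, no quasi-concave game has equilibrium set $S$, whatever the value of $n$. For $n=1$, the set $S$ consists of four points, and it is one of the configurations excluded by Zhou \cite{Zh}.
\end{example}

\section{The role of the hypotheses}\label{Limits}

\subsection{Two rival variables}

We shall use Browder's theorem \cite{Br}: if $Q\subseteq\rr^k$ is compact and convex and $\Psi:Q\times[0,1]\to Q$ is continuous, then $\{(q,t):\Psi(q,t)=q\}$ contains a continuum that meets both $\{t=0\}$ and $\{t=1\}$.

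\begin{theorem}\label{two}
Let $n_1,\dots,n_p$ be such that $N_j=2$ for some $j$. Then there are boxes $C_i\subseteq\rr^{n_i}$ and a non-empty compact separately convex set $S\subseteq C$ that satisfies (c) and (d), but is not the equilibrium set of any quasi-concave game.
\end{theorem}
\begin{proof}
Write $z\in\rr^2$ for the strategies of the rivals of $j$, and $(y,w)\in\rr\times[-1,1]^{n_j-1}$ for the strategy of $j$. We shall construct a compact set $S'$ of points $(z,y)$, without unilateral pairs, that satisfies (c) with a map $F'$. Then $S=S'\times[-1,1]^{n_j-1}$ satisfies (c) with $F=(F',w)$, and hence it satisfies (d). We shall also specify two compact sets $L_\pm$ disjoint from $S'$.

Suppose that $S$ is an equilibrium set. Lemma \ref{approx} gives continuous replies $g_i$ that agree with the replies prescribed by $S'$, and whose graphs have no common point with $(z,y)\in L_\pm$. Write $g_j=(g',g'')$, where $g'$ is the $y$-component. Put $\Phi(z,y)=z-g_{-j}(z,y,g''(z))$, where $g_{-j}$ collects the replies of the rivals. Then
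\begin{equation}\label{sign}
y-g'(z)\mbox{ has a constant non-zero sign on each continuum in }\Phi^{-1}(0)\cap L_\pm.
\end{equation}
In each case we deduce that $g'$ is negative and positive on two plane continua that must cross.

\medskip\noindent\emph{Case 1: a single rival.}
Let $z\in[-3,3]^2$ and $y\in[-6,6]$. Consider the four chords $I_\pm=\{z_1+z_2=\pm5\}$ and $J_\pm=\{z_1-z_2=\pm5\}$ of the square. Let $\beta:[-6,6]\to[-3,3]^2$ be continuous and affine between consecutive integers. We require that it map $[-6,-5]$, $[-4,-3]$, $[3,4]$, $[5,6]$ onto $I_-$, $I_+$, $J_-$, $J_+$, respectively, and that
\[
\beta(-2)=(-3,-3),\quad \beta(-1)=(3,3),\quad \beta(0)=(2,0),\quad \beta(1)=(-3,3),\quad \beta(2)=(3,-3).
\]
Let $Y$ be the union of those four intervals and $\{0,\pm1,\pm2\}$, and let $S'=\{(\beta(y),y):y\in Y\}$. The map $\beta$ is injective on $Y$. Inspection of the segments shows that the compact sets
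\[
E_\pm=\{(\beta(y'),y):y'\in Y,\ \pm(y'-y)\geq0\}\cup\{(\beta(y),y):\pm y\geq0\}
\]
meet exactly in $S'$. Put $u=\dist(\cdot,E_-)-\dist(\cdot,E_+)$. Then (c) holds for the map $F'$ whose components are $\beta(y)$ and the projection of $y+u(z,y)$ onto $[-6,6]$.

Take $L_-=\{|z_1+z_2|\leq5\}\times[-2,-1]$ and $L_+=\{|z_1-z_2|\leq5\}\times[1,2]$. By Browder's theorem, a continuum in $\Phi^{-1}(0)\cap\{-2\leq y\leq-1\}$ joins $(\beta(-2),-2)$ to $(\beta(-1),-1)$. It has a subcontinuum in $L_-$ whose $z$-projection meets both $I_-$ and $I_+$. On these chords $g'\leq-3$, so \eqref{sign} gives $g'<y<0$ on the subcontinuum. Thus $g'<0$ on a continuum in the square that contains $I_-\cup I_+$. In the same way, $g'>0$ on a continuum that contains $J_-\cup J_+$. These continua join alternating points of the boundary of the square, so they meet. This is a contradiction.

\medskip\noindent\emph{Case 2: two rivals.}
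Work in $[-9,9]^3$, with $\varepsilon=1/10$ and $\sigma(z_1,z_2,y)=(z_2,z_1,-y)$. Let $S_0$ consist of the following six segments and their images under $\sigma$:
\[
\begin{array}{lll}
(4+\varepsilon t,\,1,\,t),&(-4+\varepsilon t,\,-1,\,t),&-2\leq t\leq-1;\\
(t,\,6+\varepsilon t,\,-1),&(t,\,-6+\varepsilon t,\,-2),&-2\leq t\leq2;\\
(2,\,t,\,-3+\varepsilon t),&(-2,\,t,\,-4+\varepsilon t),&-1\leq t\leq1.
\end{array}
\]
This set has no unilateral pairs, and $W_-=(-2,2)\times(-1,1)\times(-2,-1)$ and $W_+=\sigma(W_-)$ are sealed chambers for it. Take a regular profile $f$ for $S_0$. Its map $v$ extends continuously to the cube. On the faces of $W_-$ we have:
\begin{equation}\label{faces}
z_2v_1<0\mbox{ if }z_2=\pm1;\qquad (y+\tfrac32)v_2<0\mbox{ if }y\in\{-2,-1\};\qquad v_3>0\mbox{ if }z_1=\pm2.
\end{equation}
So $v$ is homotopic to $(-z_2,-y-\frac32,1)$ without zeros on $\partial W_-$. Hence $\ind(W_-)=0$, and by symmetry $\ind(W_+)=0$.

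Let $S'=S_0\cup\big(Z(f)\setminus(W_-\cup W_+)\big)$ and $L_\pm=\overline{W_\pm}$. The set $S'$ is compact, has no unilateral pairs and misses $L_\pm$. Remove from $W_\pm$ the axis-parallel lines through points of $S'$; only countably many of them meet $W_\pm$. What remains is open and connected, and it contains $Z(f)\cap W_\pm$. By Hopf's theorem \cite[Chapter 5]{Hi}, a map of degree zero on a connected open set can be freed of its zeros by a change on a compact subset. We obtain a continuous map $\tilde v$, with zero set $S'$, that agrees with $v$ on all those lines and outside $W_-\cup W_+$. For small $\delta>0$, the map $F'(x)=x-\delta\tilde v(x)$ satisfies (c).

The map $(\Phi,\,y-g')$ also satisfies \eqref{faces}. Apply Browder's theorem, with parameter $z_1\in[-2,2]$, to the projection of $(z_2+\Phi_1,\,y+\Phi_2)$ onto $[-1,1]\times[-2,-1]$. It gives a continuum in $\Phi^{-1}(0)\cap L_-$ joining the faces $z_1=\pm2$. By \eqref{sign}, $g'<y<0$ on it. So $g'<0$ on a continuum in $[-2,2]\times[-1,1]$ that joins the left and right sides. By symmetry, $g'>0$ on a continuum in $[-1,1]\times[-2,2]$ that joins the top and bottom sides. These continua meet, which is again a contradiction.
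\end{proof}

\subsection{Sets that are not separately convex}

The equilibrium set of a concave game need not be separately convex, since a player may be indifferent on a set that is only partly made of equilibria. We show that this rules out any effective criterion. We use the following result, which Franek and Kr\v{c}\'al \cite{FK} applied earlier to the robust solvability of equations.

\begin{theorem}[{\v{C}adek \emph{et al.} \cite[Theorem 1.1(a), $k=2$]{CKMVW}}]\label{cadek}
For a fixed triangulation of the $2$-sphere, no algorithm decides, given finite simplicial complexes $A\subseteq P$ with $\dim P=4$ and a simplicial map $\phi$ from $A$ to the sphere, whether $\phi$ extends continuously to $P$.
\end{theorem}

\begin{theorem}\label{undec}
Let $C_1=[-1,1]^9$ and $C_2=[-1,1]^3$. No algorithm decides whether a given compact rational polyhedron $S\subseteq C_1\times C_2$ is the equilibrium set of a concave game. The same holds for quasi-concave games and for smooth concave games.
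\end{theorem}
\begin{proof}
By Lemma \ref{inverse}, the three classes of games have the same equilibrium sets. Let $(P,A,\phi)$ be as in Theorem \ref{cadek}. Identify the sphere with $\partial C_2$ by a fixed rational piecewise affine homeomorphism. Embed $P$ in $\inte C_1$ by placing its vertices at rational points in general position. By cutting with hyperplanes and subdividing barycentrically, compute a triangulation of $C_1$ in which a subdivision of $P$ is a full subcomplex. The open star $U$ of $P$ retracts onto $P$, and the polyhedron $E=C_1\setminus U$ contains the vertices of the cube. Put
\[
S=(E\times\{0\})\cup\{(a,\phi(a)):a\in A\}.
\]
It suffices to show that $S$ is an equilibrium set if, and only if, $\phi$ extends to $P$.

Suppose that $S$ is the equilibrium set of a quasi-concave game. The convex set $M_1(0)$ contains $E$, so it equals $C_1$. Since $P\times\{0\}$ contains no equilibrium, it misses $\gra(M_2)$. By Lemma \ref{approx}, $\phi$ has a continuous extension $g:C_1\to C_2$ with no zeros on $P$. Its radial projection onto $\partial C_2$ extends $\phi$ to $P$.

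Conversely, suppose that $\phi$ extends to $P$, and hence to a continuous map $\hat\phi:U\to\partial C_2$. Take a continuous $\lambda:C_1\to[0,1]$ with $\lambda^{-1}(0)=E$ and $\lambda^{-1}(1)=A$, and fix $c\in E$. Define
\[
M_2(x)=\begin{cases}\{\lambda(x)\hat\phi(x)\},&x\in U,\\ \{0\},&x\in E,\end{cases}
\qquad\qquad
M_1(y)=\begin{cases}C_1,&y\in\{0\}\cup\partial C_2,\\ \{c\},&\mbox{otherwise.}\end{cases}
\]
Both correspondences have closed graphs and non-empty convex values. If $y\in M_2(x)$, then $y=0$ exactly when $x\in E$, and $y\in\partial C_2$ exactly when $x\in A$. In the remaining case $x\neq c$. Hence $\gra(M_1)\cap\gra(M_2)=S$, and Lemma \ref{inverse} provides the payoffs.
\end{proof}

\begin{remark}
The strategy sets of Theorem \ref{undec} satisfy the hypothesis of Theorem \ref{semi}. So, on one and the same pair of cubes, the inverse Nash problem is decidable for strictly concave games and undecidable for concave games.
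\end{remark}

\section{Conclusions}\label{Concl}

Starting from the inverse problem of Cotrina and Fierro \cite{CF}, we have characterized the separately convex equilibrium sets of concave games, and with them all equilibrium sets of strictly concave games. For classical games, Theorem \ref{main} holds precisely when no player faces two rival variables. For generalized games, it holds when every player faces at least three. No effective characterization exists for arbitrary equilibrium sets of concave games. Two questions are left open: what further conditions are needed when some $N_i=2$, and what happens in generalized games when some $N_i=1$.

\begin{thebibliography}{99}
\small
\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Second edition, Springer, 2006.
\bibitem{Br} F. E. Browder. On continuity of fixed points under deformations of continuous mappings. \emph{Summa Brasil. Math.}, 4:183--191, 1960.
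\bibitem{CKMVW} M. \v{C}adek, M. Kr\v{c}\'al, J. Matou\v{s}ek, L. Vok\v{r}\'{\i}nek and U. Wagner. Extendability of continuous maps is undecidable. \emph{Discrete Comput. Geom.}, 51:24--66, 2014.
\bibitem{CF} J. Cotrina and R. Fierro. Inverse maximum theorems and some consequences. arXiv:2201.13136, 2022.
\bibitem{Da} R. S. Datta. Universality of Nash equilibria. \emph{Math. Oper. Res.}, 28:424--432, 2003.
\bibitem{FK} P. Franek and M. Kr\v{c}\'al. Robust satisfiability of systems of equations. \emph{J. ACM}, 62(4), 2015.
\bibitem{GLP} S. Govindan, R. Laraki and L. Pahl. O'Neill's theorem for games. arXiv:2312.03392, 2023.
\bibitem{Hi} M. W. Hirsch. \emph{Differential Topology}. Springer, 1976.
\bibitem{HW} W. Hurewicz and H. Wallman. \emph{Dimension Theory}. Princeton University Press, 1941.
\bibitem{Ko} H. Komiya. Inverse of the Berge maximum theorem. \emph{Econom. Theory}, 9:371--375, 1997.
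\bibitem{MC} A. Mas-Colell. On the equilibrium price set of an exchange economy. \emph{J. Math. Econom.}, 4:117--126, 1977.
\bibitem{Mi} J. Milnor. \emph{Topology from the Differentiable Viewpoint}. University Press of Virginia, 1965.
\bibitem{Ro} H. Robbins. Some complements to Brouwer's fixed point theorem. \emph{Israel J. Math.}, 5:225--226, 1967.
\bibitem{VV} G. Vigeral and Y. Viossat. Semi-algebraic sets and equilibria of binary games. \emph{Oper. Res. Lett.}, 44:19--24, 2016.
\bibitem{Wh} H. Whitney. The self-intersections of a smooth $n$-manifold in $2n$-space. \emph{Ann. of Math.}, 45:220--246, 1944.
\bibitem{Ya} T. Yamauchi. An inverse of the Berge maximum theorem for infinite dimensional spaces. \emph{J. Nonlinear Convex Anal.}, 9:161--167, 2008.
\bibitem{Zh} L. Zhou. The structure of the Nash equilibrium sets of standard 2-player games. \emph{Econom. Theory}, 26:301--308, 2005.
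\end{thebibliography}

\end{document}
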